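\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Actor}{\operatorname{Actor}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{On Model-free Methods for Convex Control:\\ Realizability of the Optimal Value Function Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of model-free methods for the Linear Quadratic Regulator (LQR) rests on the fact that every linear policy has a quadratic value function. We consider linear stochastic systems with arbitrary convex costs and constraints, and assume only that the \emph{optimal} value function is a linear combination of given features. For general Markov decision processes, planning under this assumption can require exponentially many simulator calls. We prove that for convex problems an actor-critic algorithm finds an $\epsilon$-optimal policy in time polynomial in the dimensions, the horizon and $1/\epsilon$. It needs no Bellman completeness, coverage, mixing or strong convexity, and the features need not be convex. The critic compares a value function with its Bellman backup at equal slopes instead of at equal states. The result extends to state-action features and to nonlinear systems with a convex Hamiltonian.
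\end{abstract}

\section{Introduction}
Reinforcement learning (RL) in continuous spaces depends on function approximation, and the LQR is the standard problem on which this combination can be analyzed. Jin, Schmitt and Wen \cite{JSW} prove convergence results for TD-learning with linear features, policy iteration, the policy gradient method and the actor-critic (AC) algorithm on the discounted LQR. Their analysis uses two special properties. The features represent the value function of every policy that the algorithm visits, and the cost satisfies a Polyak--{\L}ojasiewicz (PL) inequality \cite{Fazel}. They close by pointing out that more general problems require nonlinear policies, for which the PL inequality may fail.

This raises the question of which properties of the LQR are really needed for efficient learning with linear features. We show that two are enough: the control problem is convex, and the optimal value function lies in the span of the features. Nothing is assumed about the value of any other policy, and the optimal policy may be nonlinear or discontinuous.

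\subsection{Related work}
The assumption that the optimal value function $V^*$, or the optimal state-action value function $Q^*$, is linear in $k$ known features is called realizability. In general it is not sufficient. Weisz, Amortila and Szepesv\'ari \cite{WAS} prove an exponential lower bound on the number of simulator calls for linear $Q^*$. Weisz, Szepesv\'ari and Gy\"orgy \cite{WSG} prove the bound $2^{\Omega(\min\{k^{1/4},H^{1/2}\})}$ for horizon $H$ and either linear $V^*$ or linear $Q^*$, even if the simulator can be started at any state. Computational hardness is shown in \cite{Kane}. Positive results concern deterministic systems \cite{WenVR}, optimal stopping \cite{TVR}, the number of queries for a fixed number of actions \cite{TensorPlan}, and problems with small coverability coefficients \cite{MFR}. Another line of work assumes that the span of the features is closed under the Bellman operator \cite{GM,LBC}. The guarantee for approximate linear programming with sampled constraints \cite{dFVR} uses a sampling distribution that depends on the optimal policy.

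For convex problems the standard method is stochastic dual dynamic programming (SDDP) \cite{PP}. The bounds in \cite{Lan,JuLan} for methods of this type are exponential in the state dimension; see \cite{Leclere26} for recent progress on the horizon and \cite{BG} for dimension-free bounds under strong convexity. Dynamic stochastic approximation \cite{LanZhou} is exponential in the number of stages. Learning the gradient of a parametric value function goes back to Werbos \cite{Werbos} and is applied to convex problems in \cite{VFGL}. To our knowledge, no earlier method is known to solve realizable convex problems in time polynomial in the dimension, the horizon and $1/\epsilon$ together.

Several ingredients of our proof are known. The trajectories in Section~\ref{sec:eval} are a sampled analogue of the forward pass of dual SDDP \cite{DualSDDP}. The lower bound obtained from them is related to the gradient penalties of \cite{BS}, and its proof is the telescoping argument behind Mangasarian's sufficiency theorem \cite{Mangasarian}. The actor solves a variational inequality in expectation, in the sense of \cite{EVI}. The critic update has the form used in online inverse optimization \cite{BPS}. We also use online gradient descent \cite{Zinkevich,HAK}, the online Newton step \cite{HAK} with the projection of \cite{Luo}, and spherical smoothing \cite{FKM}.

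\subsection{Contribution}
Our main result is that realizable convex control problems can be solved in polynomial time with a simulator (Theorem~\ref{thm:main}). For time-invariant systems the simulator only has to return costs and next states. If it also returns derivatives, the number of calls does not depend explicitly on any dimension.

The key step is Theorem~\ref{thm:key}. It yields an update direction $\bar h(\theta)$ for the critic which can be sampled in polynomial time and satisfies, up to errors that we control,
\[
\ip{\bar h(\theta)}{\theta-\theta^*}\ \ge\ (1-\gamma)^2\big(J(\pi_\theta)-J^*\big).
\]
Here $\gamma$ is the discount factor, $\theta^*$ represents $V^*$, and $J(\pi_\theta)-J^*$ is the excess cost of the policy defined by $\theta$. This inequality replaces the PL condition. The usual TD direction does not have this property: policy iteration with an exact TD critic can stay at the worst policy forever (Proposition~\ref{prop:td}).

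We strengthen the main result in four ways.
\begin{itemize}
\item The dependence on the conditioning of the features can be made logarithmic (Theorem~\ref{thm:newton}).
\item Bounded continuous features suffice, and a polynomially small uniform approximation error is allowed (Theorem~\ref{thm:bounded}).
\item Realizability of $Q^*$ can replace that of $V^*$ (Theorem~\ref{thm:Q}), and the dynamics may be nonlinear if the Hamiltonian is convex (Theorem~\ref{thm:nonlinear}).
\item Unbounded states and Gaussian noise can be handled without an initial stabilizing policy (Theorem~\ref{thm:unbounded}).
\end{itemize}
The method also provides a lower bound on $J^*$ that is valid for any features and becomes tight under realizability. Table~\ref{tab} lists the complexities. All results use a simulator that can be started at a chosen state, and we do not claim that the exponents are optimal.

\begin{table}[ht]
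\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Theorem & Critic updates & Simulator calls\\
\hline
Convex cost & \ref{thm:main}, \ref{thm:Q} & $O\big(\frac{1}{\epsilon^2(1-\gamma)^4}\big)$ & $O\big(\frac{1}{\epsilon^4(1-\gamma)^9}\big)$\\
\hline
Strongly convex cost & \ref{thm:main} & $O\big(\frac{1}{\epsilon(1-\gamma)^2}\big)$ & $\tilde O\big(\frac{1}{\epsilon^2(1-\gamma)^5}\big)$\\
\hline
Ill-conditioned features & \ref{thm:newton} & $\tilde O\big(\frac{k}{\epsilon^2(1-\gamma)^4}\big)$ & $\tilde O\big(\frac{k}{\epsilon^4(1-\gamma)^9}\big)$\\
\hline
Bounded continuous features & \ref{thm:bounded} & $O\big(\frac{1}{\epsilon^4(1-\gamma)^8}\big)$ & $O\big(\frac{1}{\epsilon^8(1-\gamma)^{17}}\big)$\\
\hline
\end{tabular}
\caption{Expected complexities for small $\epsilon$. Polynomial factors in the other parameters of each theorem are omitted, and $\tilde O$ also omits logarithms.}
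\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} states the problem and shows that the usual TD critic fails. Section~\ref{sec:actor} constructs the actor. Section~\ref{sec:eval} introduces the new policy evaluation and proves the key inequality. Section~\ref{sec:AC} combines the two, Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}
We write $z=(x,u)\in\R^m$, $m=n+d$, for a pair of a state $x\in\R^n$ and a control $u\in\R^d$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\Pi_C$ is the Euclidean projection onto $C$. The system is
\[
x_{t+1}=F(z_t,\xi_t)=A_tx_t+B_tu_t+\omega_t,
\]
where the triples $\xi_t=(A_t,B_t,\omega_t)$ are independent and identically distributed. We call it linear time invariant (LTI) if $A_t$ and $B_t$ are deterministic.

\begin{assumption}\label{ass:convex}
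The feasible pairs form a compact convex set $Z\subset\R^m$ of diameter at most $D$. Its projection onto the state coordinates is $X$. Almost surely, $F(Z,\xi)\subset X$ and $\|[A\ B]\|\le\beta$. The cost $c$ is convex and $L_c$-Lipschitz on the set of points within distance $1$ of $Z$.
\end{assumption}

This assumption is in force until Section~\ref{sec:nonlinear}. Strong convexity of $c$, when assumed, refers to the same neighborhood of $Z$. Let $Z_x$ be the set of pairs in $Z$ with state $x$. A policy $\pi$ selects at the state $x$ a random point of $Z_x$. Given an initial distribution $\rho$ on $X$ and $\gamma\in(0,1)$, we want to minimize
\[
J(\pi)=\E\sum_{t=0}^\infty\gamma^tc(z_t),\qquad x_0\sim\rho .
\]
By standard dynamic programming \cite{BertShreve}, the optimal value function $V^*$ is bounded and
\[
V^*(x)=\min_{z\in Z_x}Q^*(z),\qquad Q^*(z)=c(z)+\gamma\,\E V^*(F(z,\xi)).
\]
A measurable minimizer exists and defines an optimal policy $\pi^*$ with cost $J^*$. Value iteration preserves convexity, so $V^*$ and $Q^*$ are convex. If $c$ is $\mu$-strongly convex, then so is $V^*$. The advantage
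\[
a(z)=Q^*(z)-V^*(x),\qquad z=(x,u),
\]
is nonnegative, and a telescoping sum gives
\begin{equation}\label{eq:pdl}
J(\pi)-J^*=\E\sum_{t=0}^\infty\gamma^ta(z_t).
\end{equation}

\subsection{Features and simulators}
Suppose that $V^*=\phi^\top\theta^*+\mathrm{const}$ on $X$ for a continuously differentiable feature map $\phi$ with values in $\R^k$. Let $\Psi(x)\in\R^{n\times k}$ be the transposed Jacobian of $\phi$. Then $\Psi(x)\theta^*$ is a subgradient of $V^*$ at $x$. We only need the following relaxed form of this fact.

\begin{assumption}\label{ass:real}
There are a known measurable map $\Psi:X\to\R^{n\times k}$ with $\|\Psi(x)\|\le G$, an unknown $\theta^*$ with $|\theta^*|\le M$, and $\epsilon_0\ge0$ such that
\begin{equation}\label{eq:real}
V^*(y)\ge V^*(x)+\ip{\Psi(x)\theta^*}{y-x}-\epsilon_0\qquad\text{for all }x,y\in X.
\end{equation}
\end{assumption}

Exact realizability gives $\epsilon_0=0$. The LQR features of \cite{JSW} correspond to $\phi(x)=\mathrm{vec}(xx^\top)$.

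The algorithm knows the bounds in our assumptions, can sample from $\rho$, and has one of two simulators. Each call uses a fresh copy of $\xi$.
\begin{itemize}
\item The \emph{first-order simulator} takes $z\in Z$. It returns $c(z)$, a subgradient $\nabla c(z)$, the next state $F(z,\xi)$ and the matrix $[A\ B]$.
\item The \emph{model-free simulator}, which we use for LTI systems, takes a point $z$ within distance $1$ of $Z$. It returns only $c(z)$ and $F(z,\xi)$.
\end{itemize}
Evaluations of the features and projections onto $Z$ and $Z_x$ count as elementary operations. All our algorithms perform polynomially many operations per simulator call, so we only count the calls.

\subsection{Policy iteration with TD-learning can fail}
The state-value critic of \cite{JSW} approximates the TD fixed point under the stationary distribution of the current policy. This is the function $\tilde V=\theta_0+\phi^\top\theta$ whose TD error is orthogonal to $1$ and $\phi$. Approximate policy iteration is known to have poor limits in general \cite{BertAPI}. The next example shows that convexity and realizability do not prevent this.

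\begin{proposition}\label{prop:td}
For every $\gamma\in(0,1)$ there are an LTI system with convex quadratic cost and box constraints, a scalar feature $\phi$ with $V^*=\phi+\mathrm{const}$, and a policy $\pi$ with the following properties. The policy $\pi$ has the largest cost of all policies, $J(\pi)-J^*\ge(1-\gamma)^{-1}$, and $\pi$ is the unique greedy policy for its own TD fixed point.
\end{proposition}

\begin{proof}
Write $x=(x^1,x^2)$ and let $Z=[0,1]^3$. The next state is $x'=(\omega,u)$, with $\omega$ uniform on $\{0,1\}$. Put $\delta=\gamma/3$ and
\[
c(x,u)=(x^1+u)^2-(1+\delta)x^1+x^2-\gamma u,\qquad \phi(x)=(x^1)^2-(1+\delta)x^1+x^2 .
\]
For every $\theta\in\R$,
\begin{equation}\label{eq:example}
c(x,u)+\gamma\theta\,\E\phi(x')=\phi(x)+u^2+2ux^1+\gamma(\theta-1)u+\mathrm{const}.
\end{equation}
The case $\theta=1$ shows that $V^*=\phi+\mathrm{const}$ and $a(x,u)=u^2+2ux^1$. The coordinate $x^1$ is not controlled. By \eqref{eq:pdl}, the policy $u\equiv1$ is therefore the worst one and loses at least $(1-\gamma)^{-1}$.

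Under its stationary distribution we have $x^2=1$ and $x^1\in\{0,1\}$. Hence $\phi=1-\delta x^1$ and $c=(1-2/\delta)\phi+\mathrm{const}$. Successive states are independent, so the TD fixed point has
\[
\theta=\operatorname{Cov}(c,\phi)/\operatorname{Var}(\phi)=1-6/\gamma .
\]
For this $\theta$, the derivative of \eqref{eq:example} in $u$ is $2u+2x^1-6\le-2$ on all of $Z$. The greedy control is $u=1$.
\end{proof}

Since this derivative is negative everywhere, a small gradient step on the control does not help either. The critic has to be changed.

\section{Policy improvement}\label{sec:actor}
Our critics predict slopes of the value function. A \emph{slope field} is a measurable map $P:X\to\R^n$ with $|P(x)|\le L$, where $L$ will be fixed later. If $P=\nabla V$, the greedy step would minimize $c(z)+\gamma\E V(F(z,\xi))$. This is a nonconvex problem, because $V$ need not be convex. A weaker notion of solution is enough for us.

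Let $C\subset Z$ be compact and convex, and let $q\in\R^m$ with $|q|\le L$. A random point $z\in C$ is an \emph{$\eta$-response} to $(P,C,q)$ if, for every fixed $\bar z\in C$,
\begin{equation}\label{eq:response}
\E\Big[c(z)-c(\bar z)+\gamma\ip{P(F(z,\xi))}{F(z,\xi)-F(\bar z,\xi)}-\ip{q}{z-\bar z}\Big]\le\eta ,
\end{equation}
where $\xi$ is independent of $z$.

We compute a response by stochastic gradient steps. With the first-order simulator, the sample gradient at $z$ is
\begin{equation}\label{eq:g1}
g=\nabla c(z)+\gamma[A\ B]^\top P(x'),\qquad x'=F(z,\xi).
\end{equation}
With the model-free simulator, we draw $e$ uniformly from the unit sphere of $\R^m$. We let $x'$ and $x''$ be the next states returned at $z$ and $z+e$, and put
\begin{equation}\label{eq:g0}
g=m\Big[\frac{c(z+\sigma e)-c(z)}{\sigma}+\gamma\ip{P(x')}{x''-x'}\Big]e,\qquad \sigma=\min\Big\{\frac12,\frac{\eta}{2L_c}\Big\}.
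\end{equation}
Two values of the additive noise of an LTI system differ by at most $D$. Hence $|g-q|\le\Lambda$, where
\[
\Lambda=L_c+(1+\beta)L\ \text{ for \eqref{eq:g1}},\qquad \Lambda=m\big(L_c+(1+\beta+D)L\big)\ \text{ for \eqref{eq:g0}}.
\]

\begin{algorithm}[ht]
\caption{$\Actor(P,C,q)$}\label{alg:actor}
\begin{algorithmic}[1]
\REQUIRE The number of steps $N$, step sizes $\alpha_i$.
\STATE Set $z^{(1)}=\Pi_C(0)$.
\FOR{$i=1,\dots,N$}
\STATE Compute a sample gradient $g^{(i)}$ at $z^{(i)}$ by \eqref{eq:g1} or \eqref{eq:g0}.
\STATE Set $z^{(i+1)}=\Pi_C\big(z^{(i)}-\alpha_i(g^{(i)}-q)\big)$.
\ENDFOR
\STATE Return one of $z^{(1)},\dots,z^{(N)}$, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

We use the following identity from \cite{FKM}. If $f$ is continuous on $\R^m$ and $v$ is uniform on the unit ball, then
\begin{equation}\label{eq:sphere}
\nabla_z\,\E f(z+\sigma v)=\frac m\sigma\,\E[f(z+\sigma e)\,e].
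\end{equation}

\begin{lemma}\label{lem:actor}
Algorithm~\ref{alg:actor} returns an $\eta$-response in each of the following cases.
\begin{enumerate}
\item[(i)] $\alpha_i=D/(\Lambda\sqrt N)$ and $N\ge4\Lambda^2D^2/\eta^2$.
\item[(ii)] The cost is $\mu$-strongly convex, $\alpha_i=1/(\mu i)$ and $N/(1+\log N)\ge\Lambda^2/(\mu\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=0$ in case (i). Fix $\bar z\in C$. For a fixed $z\in C$, let $f(z)$ be the left side of \eqref{eq:response}. We first show that the sample gradient at $z$ satisfies
\begin{equation}\label{eq:linearize}
f(z)\le\ip{\E g-q}{z-\bar z}-\frac\mu2|z-\bar z|^2+\frac\eta2 .
\end{equation}
For \eqref{eq:g1} this is the subgradient inequality for $c$, since $F(z,\xi)-F(\bar z,\xi)=[A\ B](z-\bar z)$.

For \eqref{eq:g0} we have $x''-x'=[A\ B]e+\omega''-\omega'$. The vector $e$ is independent of $(\omega',\omega'')$, with $\E e=0$ and $\E ee^\top=I/m$. By \eqref{eq:sphere},
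\[
\E g=\nabla c_\sigma(z)+\gamma[A\ B]^\top\E P(x'),\qquad c_\sigma(z)=\E c(z+\sigma v).
\]
On $Z$, the function $c_\sigma$ is $\mu$-strongly convex and $c\le c_\sigma\le c+\sigma L_c$. As $\sigma L_c\le\eta/2$, this proves \eqref{eq:linearize}.

The projection is nonexpansive, so
\[
\ip{g^{(i)}-q}{z^{(i)}-\bar z}\le\frac{|z^{(i)}-\bar z|^2-|z^{(i+1)}-\bar z|^2}{2\alpha_i}+\frac{\alpha_i\Lambda^2}2 .
\]
We subtract $\frac\mu2|z^{(i)}-\bar z|^2$ and sum over $i$. The sum is at most $\Lambda D\sqrt N$ in case (i), and at most $\Lambda^2(1+\log N)/(2\mu)$ in case (ii). Both bounds are at most $N\eta/2$. Taking expectations and using \eqref{eq:linearize} gives $\frac1N\sum_i\E f(z^{(i)})\le\eta$.
\end{proof}

\begin{remark}\label{rem:unbiased}
The proof uses only the conditional mean of $g-q$ and the bound $\E|g-q|^2\le\Lambda^2$. In particular, $P(x')$ and $q$ may be replaced in every step by fresh unbiased samples of norm at most $L$.
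\end{remark}

From now on every call of the actor uses fresh randomness and has accuracy $\eta$. The policy $\pi_P$ of a slope field selects $\Actor(P,Z_x,0)$ at the state $x$.

\section{Policy evaluation}\label{sec:eval}
We test a slope field by letting the actor change the state. At the state $x$, the actor may move to any $y\in X$ and is charged $\ip{P(x)}{x-y}$ for the move. If $P(x)$ is a subgradient of $V^*$ at $x$, no move is profitable. If it is not, a profitable move indicates how $P(x)$ should be corrected.

The \emph{relocated trajectory} from $x_0=x$ starts with $z_0=\Actor(P,Z_x,0)$. For $t\ge1$ it continues with
\begin{equation}\label{eq:reloc}
x_t=F(z_{t-1},\xi_{t-1}),\qquad p_t=P(x_t),\qquad z_t=(y_t,u_t)=\Actor\big(P,Z,(p_t,0)\big).
\end{equation}
We put $y_0=x_0$ and $p_0=0$. Thus the first step follows $\pi_P$, and every later transition starts from the relocated state $y_t$. Define
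\[
V^-_P(x)=\E\sum_{t=0}^\infty\gamma^t\big[c(z_t)-\ip{p_t}{y_t-x_t}\big]-\frac\eta{1-\gamma}.
\]

\begin{lemma}\label{lem:lower}
For every slope field $P$ and every $x\in X$, we have $V_P^-(x)\le V^*(x)$.
\end{lemma}

\begin{proof}
Let $z_t^*=(x_t^*,u_t^*)$ be the trajectory of $\pi^*$ from $x$, driven by the same $\xi_0,\xi_1,\dots$ as \eqref{eq:reloc}. The point $z^*_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, so it is fixed before the actor is called at time $t$. Moreover, $z_0^*\in Z_x$. We condition on the past and apply \eqref{eq:response} with $\bar z=z_t^*$:
\begin{equation}\label{eq:step}
\E\big[c(z_t)-c(z_t^*)+\gamma\ip{p_{t+1}}{x_{t+1}-x_{t+1}^*}-\ip{p_t}{y_t-x_t^*}\big]\le\eta .
\end{equation}
With $b_t=\E\ip{p_t}{x_t-x_t^*}$, this reads
\[
\E\big[c(z_t)-\ip{p_t}{y_t-x_t}\big]\le\E c(z_t^*)+b_t-\gamma b_{t+1}+\eta .
\]
The sequence $b_t$ is bounded and $b_0=0$. Multiplying by $\gamma^t$ and summing proves the claim.
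\end{proof}

The profit of a move from $x$ to $y$ is
\[
\ell_P(x,y)=V^*(x)+\ip{P(x)}{y-x}-V^*(y).
\]
The next lemma bounds both the error of $\pi_P$ and the slack in Lemma~\ref{lem:lower} by the expected profit.

\begin{lemma}\label{lem:local}
For every slope field $P$, the relocated trajectory from $x$ satisfies
\[
\E a(z_0)+V^*(x)-V_P^-(x)\le\sum_{t=1}^\infty\gamma^t\,\E\ell_P(x_t,y_t)+\frac\eta{1-\gamma}.
\]
\end{lemma}

\begin{proof}
By the definition of the advantage, $\E c(z_t)=\E[a(z_t)+V^*(y_t)-\gamma V^*(x_{t+1})]$. Since $y_0=x$, summation gives
\[
\sum_{t\ge0}\gamma^t\E c(z_t)=V^*(x)+\sum_{t\ge0}\gamma^t\E a(z_t)+\sum_{t\ge1}\gamma^t\E\big[V^*(y_t)-V^*(x_t)\big].
\]
Therefore
\[
V_P^-(x)=V^*(x)+\sum_{t\ge0}\gamma^t\E a(z_t)-\sum_{t\ge1}\gamma^t\E\ell_P(x_t,y_t)-\frac\eta{1-\gamma}.
\]
The claim follows because $a(z_t)\ge0$ for $t\ge1$.
\end{proof}

We now define the distribution $\nu_P$ of the pairs $(x,y)$ on which the critic is trained.
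\begin{enumerate}
\item Draw independent times $\tau,\tau'$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$.
\item Draw a state from $\rho$ and follow $\pi_P$ for $\tau$ steps.
\item Start a relocated trajectory at the state reached, and return its pair $(x_{\tau'+1},y_{\tau'+1})$.
\end{enumerate}
One sample requires $\tau+\tau'+2$ calls of the actor, which is $2/(1-\gamma)$ on average. We measure the quality of $P$ by
\[
\Gap(P)=J(\pi_P)-\E_{x\sim\rho}V_P^-(x).
\]
Both terms can be estimated by simulation.

\begin{theorem}\label{thm:key}
Every slope field $P$ satisfies
\[
J(\pi_P)-J^*\le\Gap(P)\le\frac{\gamma\,\E_{\nu_P}\ell_P(x,y)+\eta}{(1-\gamma)^2}.
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:lower}. Let $\bar\rho$ be the law of the state reached after $\tau$ steps of $\pi_P$. By \eqref{eq:pdl},
\[
(1-\gamma)\big(J(\pi_P)-J^*\big)=\E_{x\sim\bar\rho}\,\E a(z_0).
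\]
Since $\bar\rho\ge(1-\gamma)\rho$ and $V^*-V_P^-\ge0$, we also have
\[
(1-\gamma)\big(J^*-\E_\rho V_P^-\big)\le\E_{\bar\rho}\big[V^*-V_P^-\big].
\]
We add the two relations and apply Lemma~\ref{lem:local}. It remains to note that the average of $\sum_{t\ge1}\gamma^t\E\ell_P(x_t,y_t)$ over $x\sim\bar\rho$ equals $\frac\gamma{1-\gamma}\E_{\nu_P}\ell_P$.
\end{proof}

Theorem~\ref{thm:key} makes no assumption on the features. Hence a small value of $\Gap(P)$ certifies that $\pi_P$ is nearly optimal, whether or not realizability holds.

\section{The Actor-Critic Algorithm}\label{sec:AC}
The profit $\ell_P$ cannot be observed, because it contains $V^*$. However, the unknown terms do not depend on $P$. For $P=\Psi\theta$, Assumption~\ref{ass:real} gives
\begin{equation}\label{eq:loss}
\ell_P(x,y)\le\ip{h}{\theta-\theta^*}+\epsilon_0,\qquad h=\Psi(x)^\top(y-x),
\end{equation}
and the vector $h$ is observable. With $\bar h(\theta)=\E_{\nu_P}h$, Theorem~\ref{thm:key} becomes the inequality announced in the introduction:
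\[
(1-\gamma)^2\big(J(\pi_P)-J^*\big)\le\gamma\ip{\bar h(\theta)}{\theta-\theta^*}+\gamma\epsilon_0+\eta .
\]
The displacement $y-x$ takes the place of the TD error. In the smooth unconstrained case with an exact actor, $y$ is a state at which the Bellman backup of the critic has the slope that the critic has at $x$.

\begin{algorithm}[ht]
\caption{The actor-critic algorithm with relocation}\label{alg:AC}
\begin{algorithmic}[1]
\REQUIRE The number of iterations $T$, step size $\alpha$, actor accuracy $\eta$.
\STATE Set $\theta^{(1)}=0$ and $\Theta=\{\theta:|\theta|\le M\}$.
\FOR{$s=1,\dots,T$}
\STATE Set $P_s=\Psi\theta^{(s)}$ and sample $(x^{(s)},y^{(s)})\sim\nu_{P_s}$.
\STATE Compute $h_s=\Psi(x^{(s)})^\top(y^{(s)}-x^{(s)})$.
\STATE Set $\theta^{(s+1)}=\Pi_\Theta(\theta^{(s)}-\alpha h_s)$.
\ENDFOR
\STATE Choose $\hat P$ uniformly from $P_1,\dots,P_T$ and return $\hat\pi=\pi_{\hat P}$.
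\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and \ref{ass:real} hold, and run Algorithm~\ref{alg:AC} with $L=GM$ and either simulator.
\begin{enumerate}
\item[(i)] For $\alpha=M/(GD\sqrt T)$,
\[
\E J(\hat\pi)-J^*\le\E\Gap(\hat P)\le\frac1{(1-\gamma)^2}\Big(\frac{LD}{\sqrt T}+\epsilon_0+\eta\Big).
\]
In particular, an error of at most $\epsilon+\epsilon_0/(1-\gamma)^2$ is reached with
\[
O\Big(\frac{L^2\Lambda^2D^4}{\epsilon^4(1-\gamma)^9}\Big)
\]
simulator calls in expectation.
\item[(ii)] If $c$ is $\mu$-strongly convex and $\epsilon_0=0$, then for $\alpha=\mu/G^2$,
\[
\E J(\hat\pi)-J^*\le\E\Gap(\hat P)\le\frac1{(1-\gamma)^2}\Big(\frac{L^2}{2\mu T}+\eta\Big).
\]
An error of at most $\epsilon$ is reached with $\tilde O\big(L^2\Lambda^2\mu^{-2}\epsilon^{-2}(1-\gamma)^{-5}\big)$ calls in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
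Write $\ell_s=\ell_{P_s}(x^{(s)},y^{(s)})$. We apply Theorem~\ref{thm:key} conditionally on the first $s-1$ iterations and average over $s$:
\begin{equation}\label{eq:reduction}
(1-\gamma)^2\,\E\Gap(\hat P)\le\frac\gamma T\,\E\sum_{s=1}^T\ell_s+\eta .
\end{equation}
Since $\theta^*\in\Theta$,
\[
|\theta^{(s+1)}-\theta^*|^2\le|\theta^{(s)}-\theta^*|^2-2\alpha\ip{h_s}{\theta^{(s)}-\theta^*}+\alpha^2|h_s|^2 .
\]
Summation yields
\begin{equation}\label{eq:ogd}
\sum_{s=1}^T\ip{h_s}{\theta^{(s)}-\theta^*}\le\frac{M^2}{2\alpha}+\frac{\alpha G^2}2\sum_{s=1}^T|y^{(s)}-x^{(s)}|^2 .
\end{equation}

In case (i), the right side is at most $LD\sqrt T$. The error bound follows from \eqref{eq:loss} and \eqref{eq:reduction}. We choose $\eta=\epsilon(1-\gamma)^2/2$, $T=\lceil L^2D^2/\eta^2\rceil$ and $N=\lceil4\Lambda^2D^2/\eta^2\rceil$. One step of the actor makes at most three calls, so the expected number of calls is at most $6TN/(1-\gamma)$.

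In case (ii), $\Psi(x)\theta^*$ is a subgradient of the $\mu$-strongly convex function $V^*$. Therefore \eqref{eq:loss} improves to
\[
\ell_s\le\ip{h_s}{\theta^{(s)}-\theta^*}-\frac\mu2|y^{(s)}-x^{(s)}|^2 .
\]
The new term cancels the last sum in \eqref{eq:ogd}, and $\sum_s\ell_s\le L^2/(2\mu)$. We use the same $\eta$, take $T=\lceil L^2/(2\mu\eta)\rceil$, and take $N$ from Lemma~\ref{lem:actor}(ii).
\end{proof}

As $J(\hat\pi)\ge J^*$, Markov's inequality turns these bounds into statements with constant probability. Confidence $1-\delta$ is obtained from $O(\log(1/\delta))$ independent runs and a Monte Carlo comparison of the resulting policies.

The product $GM$ depends on the basis of the feature space, and it can be much larger than the slopes of $V^*$. A second-order critic reduces this dependence to a logarithm. Suppose that we know a number $L$ with $|\Psi(x)\theta^*|\le L$ on $X$. Write $|\theta|_H^2=\theta^\top H\theta$ and $H_0=(LD/M)^2I$. In Algorithm~\ref{alg:AC} we replace the slope field and the update by
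\begin{equation}\label{eq:newton}
\begin{aligned}
\vartheta_s(x)&=\operatorname*{arg\,min}_{\theta:\,|\Psi(x)\theta|\le L}|\theta-\theta^{(s)}|_{H_{s-1}},& P_s(x)&=\Psi(x)\vartheta_s(x),\\
H_s&=H_{s-1}+h_sh_s^\top,&\theta^{(s+1)}&=\vartheta_s(x^{(s)})-\alpha H_s^{-1}h_s .
\end{aligned}
\end{equation}
Each evaluation of $P_s$ is a projection in $\R^k$ with one convex quadratic constraint, which we also count as elementary.

\begin{theorem}\label{thm:newton}
Let Assumptions~\ref{ass:convex} and \ref{ass:real} hold with $|\Psi(x)\theta^*|\le L$ on $X$. Put $\Gamma=k\log(1+TG^2M^2/L^2)$ and $\alpha=LD\sqrt{5T/\Gamma}$. Then Algorithm~\ref{alg:AC} with the critic \eqref{eq:newton} satisfies
\[
\E J(\hat\pi)-J^*\le\E\Gap(\hat P)\le\frac1{(1-\gamma)^2}\Big(LD\sqrt{\frac{5\Gamma}T}+\epsilon_0+\eta\Big).
\]
\end{theorem}

\begin{proof}
Let $\Delta_s=\ip{h_s}{\vartheta_s(x^{(s)})-\theta^*}$. As in \eqref{eq:loss}, we have $\ell_s\le\Delta_s+\epsilon_0$, and also $|\Delta_s|\le2LD$. The point $\theta^*$ is feasible for the projection in \eqref{eq:newton}. Hence
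\begin{align*}
|\theta^{(s+1)}-\theta^*|_{H_s}^2&=|\vartheta_s(x^{(s)})-\theta^*|^2_{H_{s-1}}+\Delta_s^2-2\alpha\Delta_s+\alpha^2h_s^\top H_s^{-1}h_s\\
&\le|\theta^{(s)}-\theta^*|^2_{H_{s-1}}+4L^2D^2-2\alpha\Delta_s+\alpha^2h_s^\top H_s^{-1}h_s .
\end{align*}
Moreover,
\[
h_s^\top H_s^{-1}h_s=1-\frac{\det H_{s-1}}{\det H_s}\le\log\frac{\det H_s}{\det H_{s-1}} .
\]
These terms sum to at most $\Gamma$, because $H_T\preceq H_0+TG^2D^2I$. With $|\theta^*|_{H_0}\le LD$ we obtain
\[
2\alpha\sum_{s=1}^T\Delta_s\le5L^2D^2T+\alpha^2\Gamma .
\]
Thus $\sum_s\Delta_s\le LD\sqrt{5\Gamma T}$, and \eqref{eq:reduction} completes the proof.
\end{proof}

Finally, we remove all assumptions on derivatives of the features. The normalization below is the one used in the lower bound of \cite{WSG}.

\begin{theorem}\label{thm:bounded}
Let Assumption~\ref{ass:convex} hold. Suppose that $V^*$ is $L_V$-Lipschitz and that $X$ contains a known ball of radius $r$. Let $0<\epsilon\le L_VD$, and let $\phi:X\to\R^k$ be continuous with $|\phi|\le1$. Suppose that some $\theta^*$ with $|\theta^*|\le M$ satisfies
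\[
\sup_{x\in X}|V^*(x)-\phi(x)^\top\theta^*|\le\epsilon_1:=\frac{r\epsilon^2(1-\gamma)^4}{8nL_VD^2}.
\]
Then a policy with $\E J(\hat\pi)-J^*\le2\epsilon$ can be computed from values of $\phi$ and either simulator. The expected time is polynomial in $n,d,k,M,L_c,L_V,\beta,D,1/r,1/(1-\gamma)$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $x_c$ be the center of the ball, and put $\lambda=\epsilon(1-\gamma)^2/(4L_VD)$. Let $e$ and $v$ be uniform on the unit sphere and the unit ball of $\R^n$. For $x\in X$ define
\[
\hat\Psi(x)=\frac{(1-\lambda)n}{\lambda r}\,e\,\phi\big((1-\lambda)x+\lambda(x_c+re)\big)^\top,\qquad\Psi(x)=\E\hat\Psi(x).
\]
The argument of $\phi$ lies in $X$, and $\|\hat\Psi(x)\|\le G:=n/(\lambda r)$.

Extend $V^*$ to a convex $L_V$-Lipschitz function on $\R^n$. The function
\[
V_\lambda(x)=\E V^*\big((1-\lambda)x+\lambda(x_c+rv)\big)
\]
is convex, and $|V_\lambda-V^*|\le\lambda L_VD$ on $X$. By \eqref{eq:sphere}, $|\Psi(x)\theta^*-\nabla V_\lambda(x)|\le G\epsilon_1$ on $X$. The gradient inequality for $V_\lambda$ now gives \eqref{eq:real} with
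\[
\epsilon_0=2\lambda L_VD+GD\epsilon_1=\epsilon(1-\gamma)^2 .
\]

We run Algorithm~\ref{alg:AC} and replace every evaluation of $\Psi$ by a fresh sample $\hat\Psi$. The actor remains valid by Remark~\ref{rem:unbiased}. Inequality \eqref{eq:ogd} holds for the sampled update directions, and the expectation of its left side is unchanged. Hence Theorem~\ref{thm:main}(i) applies with $L=nM/(\lambda r)$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{State-action features}
Suppose that $Z=X\times U$ and that the features represent $Q^*$ instead of $V^*$. More precisely, let $\Psi:Z\to\R^{m\times k}$ be measurable with $\|\Psi(z)\|\le G$, and suppose that for some $|\theta^*|\le M$,
\begin{equation}\label{eq:realQ}
Q^*(z)\ge Q^*(w)+\ip{\Psi(w)\theta^*}{z-w}-\epsilon_0\qquad\text{for all }w,z\in Z .
\end{equation}
Put $L=GM$. For $\theta\in\Theta$, split $S=\Psi\theta$ into its state part $S^x$ and its control part $S^u$.

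At the state $x$, the policy $\pi_\theta$ performs $N'=\lceil L^2D^2/\eta^2\rceil$ steps
\[
u\leftarrow\Pi_U\Big(u-\frac{D}{L\sqrt{N'}}\,S^u(x,u)\Big)
\]
and returns a random iterate as in Algorithm~\ref{alg:actor}. This requires no simulator. The telescoping sum in the proof of Lemma~\ref{lem:actor} gives
\begin{equation}\label{eq:Qpolicy}
\E\ip{S^u(x,u)}{u-\bar u}\le\eta\qquad\text{for all }\bar u\in U.
\end{equation}
Let $P(x)=\E S^x(x,u)$, with $u$ chosen by $\pi_\theta$. By Remark~\ref{rem:unbiased}, the actor can be run with samples of this slope field.

The relocated trajectory is now defined as follows. For $t\ge0$, let $w_t\in Z_{x_t}$ be the pair selected by $\pi_\theta$, and put
\[
q_t=S(w_t),\qquad z_t=\Actor(P,Z,q_t),\qquad x_{t+1}=F(z_t,\xi_t).
\]
In Algorithm~\ref{alg:AC} we start this trajectory after $\tau$ steps of $\pi_\theta$ and use the update direction $h=\Psi(w_{\tau'})^\top(z_{\tau'}-w_{\tau'})$. The output $\hat\pi$ is $\pi_{\theta^{(s)}}$ for a uniformly random $s$.

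\begin{theorem}\label{thm:Q}
Let Assumption~\ref{ass:convex} and \eqref{eq:realQ} hold with $Z=X\times U$. For $\alpha=M/(GD\sqrt T)$, this algorithm satisfies
\[
\E J(\hat\pi)-J^*\le\frac1{(1-\gamma)^2}\Big(\frac{LD}{\sqrt T}+\epsilon_0+2\eta\Big).
\]
\end{theorem}

\begin{proof}
Fix $\theta$ and $x_0$. Let $z_t^*$ be as in Lemma~\ref{lem:lower}, and put $b_t=\E\ip{q_t}{w_t-z_t^*}$. Both $x_t$ and $z_t^*$ are fixed before $w_t$ is drawn. Hence \eqref{eq:Qpolicy} gives
\[
b_t\le\E\ip{P(x_t)}{x_t-x_t^*}+\eta ,
\]
and in particular $b_0\le\eta$. Together with \eqref{eq:response} for $\bar z=z_t^*$, this yields
\[
\E\big[c(z_t)-\ip{q_t}{z_t-w_t}\big]\le\E c(z_t^*)+b_t-\gamma b_{t+1}+(1+\gamma)\eta .
\]
The discounted sum of the right sides is at most $V^*(x_0)+2\eta/(1-\gamma)$. On the left we use $\E c(z_t)\ge\E[Q^*(z_t)-\gamma Q^*(w_{t+1})]$. We obtain
\[
\E a(w_0)\le\sum_{t\ge0}\gamma^t\,\E\big[Q^*(w_t)+\ip{q_t}{z_t-w_t}-Q^*(z_t)\big]+\frac{2\eta}{1-\gamma}.
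\]
By \eqref{eq:realQ}, the expression in brackets is at most $\ip{\Psi(w_t)^\top(z_t-w_t)}{\theta-\theta^*}+\epsilon_0$. Averaging over the state reached after $\tau$ steps and using \eqref{eq:pdl}, we get
\[
(1-\gamma)^2\big(J(\pi_\theta)-J^*\big)\le\ip{\E h}{\theta-\theta^*}+\epsilon_0+2\eta .
\]
Since $|h|\le GD$, the argument for \eqref{eq:ogd} bounds the sum of the inner products over the $T$ iterations by $LD\sqrt T$.
\end{proof}

\subsection{Nonlinear dynamics}\label{sec:nonlinear}
Section~\ref{sec:eval} does not use the linearity of $F$. We may therefore replace it by Mangasarian's condition \cite{Mangasarian}: almost surely,
\begin{equation}\label{eq:ham}
z\mapsto c(z)+\gamma\ip{p}{F(z,\xi)}\quad\text{is convex on $Z$ for all }|p|\le L .
\end{equation}
This holds, for example, if $c$ is $\mu$-strongly convex and the Jacobian $\partial_zF$ is $(\mu/L)$-Lipschitz.

\begin{theorem}\label{thm:nonlinear}
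Let $F(\cdot,\xi)$ be continuously differentiable, and let Assumption~\ref{ass:convex} hold with $\partial_zF$ in place of $[A\ B]$. Suppose that $V^*=\phi^\top\theta^*+\mathrm{const}$ on $X$, where $|\theta^*|\le M$ and $\phi$ is continuously differentiable with $\|\Psi\|\le G$. Then Theorems~\ref{thm:main}(i) and \ref{thm:newton} hold for the first-order simulator with $\epsilon_0=0$, provided that \eqref{eq:ham} holds for the constant $L$ of the respective theorem.
\end{theorem}

\begin{proof}
The vector \eqref{eq:g1}, with $\partial_zF(z,\xi)$ in place of $[A\ B]$, is a subgradient at $z$ of the function \eqref{eq:ham} with $p=P(x')$. This gives \eqref{eq:linearize} with $\mu=0$, and hence Lemma~\ref{lem:actor}(i).

It remains to verify \eqref{eq:real}. Let $P^*=\Psi\theta^*$ and $\Delta=\max_{x,y\in X}\ell_{P^*}(x,y)\ge0$. Fix $x,y\in X$, and let $z,\bar z$ be optimal pairs at these states. Put $x'=F(z,\xi)$ and $y'=F(\bar z,\xi)$. The advantage is nonnegative on $Z$ and vanishes at $z$, so its directional derivative at $z$ towards $\bar z$ is nonnegative. The directional derivative of the convex function \eqref{eq:ham} with $p=P^*(x')$ is at most its increment. Consequently,
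\[
\ip{P^*(x)}{y-x}\le c(\bar z)-c(z)+\gamma\,\E\ip{P^*(x')}{y'-x'}.
\]
We insert $\ip{P^*(x')}{y'-x'}\le V^*(y')-V^*(x')+\Delta$. By the Bellman equation, the right side is then at most $V^*(y)-V^*(x)+\gamma\Delta$. Thus $\Delta\le\gamma\Delta$, which forces $\Delta=0$.
\end{proof}

\subsection{Unbounded states and Gaussian noise}
Finally, we consider an LTI system on $\R^n$ without constraints, as in \cite{JSW}. The matrix $A$ may be unstable. The actor searches in a bounded set, which only has to contain most of the optimal trajectory.

\begin{assumption}\label{ass:unbounded}
There is a known $\kappa\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] $\|[A\ B]\|\le\kappa$ and $\E|\omega|^3\le\kappa$. The cost is convex and nonnegative, and its subgradients at $z$ have norm at most $\kappa(1+|z|)$.
\item[(b)] $V^*=\phi^\top\theta^*+\mathrm{const}$ on $\R^n$, where $|\theta^*|\le\kappa$ and $\phi$ is continuously differentiable with $\|\Psi(x)\|\le\kappa(1+|x|)$.
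\item[(c)] There is an optimal deterministic stationary policy whose trajectories satisfy $\E|z_t^*|^3\le\kappa(1+|x_0|)^3$ for all $t$ and $x_0$.
\end{enumerate}
\end{assumption}

The LQR with Gaussian noise satisfies this assumption whenever its optimal gain is stable.

\begin{theorem}\label{thm:unbounded}
Under Assumption~\ref{ass:unbounded}, there is an algorithm which uses the model-free simulator and, given a state $x$, computes a control in expected time polynomial in $n,d,k,\kappa,|x|,1/(1-\gamma)$ and $1/\epsilon$. The policy that calls this algorithm at every step has cost at most $V^*(x_0)+\epsilon$ from every initial state $x_0$.
\end{theorem}

\begin{proof}
The function $V^*$ is nonnegative, satisfies the Bellman equation and grows at most quadratically. It is convex, because trajectories driven by the same noise can be averaged.

Fix $x$ and $R\ge1+|x|$. Let $Z$ be the product of the centered balls of radius $R$ in $\R^n$ and $\R^d$. Let $\Pi$ be the projection onto the centered ball of radius $3\kappa R$ in $\R^n$. We run Algorithm~\ref{alg:AC} with $\Psi\circ\Pi$ in place of $\Psi$, start every relocated trajectory at $x$, and return $z_0=\Actor(\hat P,Z_x,0)$. We can take
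\[
M=\kappa,\qquad G=4\kappa^2R,\qquad L=4\kappa^3R,\qquad L_c=4\kappa R .
\]
The earlier proofs change in three places.

First, the vectors $g-q$ and $y_t-x_t$ are no longer bounded. Their second moments are bounded by known polynomials in $m$, $\kappa$ and $R$. We choose $\Lambda^2$ and $D^2$ to be such bounds, with $D\ge\operatorname{diam}Z$. Then Lemma~\ref{lem:actor}(i) holds by Remark~\ref{rem:unbiased}, and the right side of \eqref{eq:ogd} has expectation at most $LD\sqrt T$.

Second, $z_t^*$ may lie outside $Z$. In Lemma~\ref{lem:lower} we therefore use $\bar z=\Pi_Z(z_t^*)$, which lies in $Z_x$ for $t=0$. Convexity gives $c(\bar z)\le c(z_t^*)+L_c|\bar z-z_t^*|$, and $|\bar z-z_t^*|\le|z_t^*|^3/R^2$. Thus \eqref{eq:step} holds with $\eta$ increased by
\[
\big(L_c+(1+\kappa)L\big)\,\E|\bar z-z_t^*|\le\frac{12\kappa^5(1+|x|)^3}{R}.
\]
Lemmas~\ref{lem:lower} and \ref{lem:local} hold with this larger $\eta$, since the expectations in their telescoping sums are bounded in $t$.

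Third, the projection $\Pi$ adds the term
\[
\ip{(\Psi(\Pi x_t)-\Psi(x_t))\theta^*}{y_t-x_t}
\]
to the right side of \eqref{eq:loss}. As $|x_t|\le2\kappa R+|\omega_{t-1}|$, this term vanishes unless $|\omega_{t-1}|>\kappa R$. In that case $|x_t|\le3|\omega_{t-1}|$, and the term is at most $32\kappa^2|\omega_{t-1}|^2$. Its expectation is therefore at most $32\kappa^2/R$.

Combining the two lemmas with \eqref{eq:ogd}, we find
\[
\E a(z_0)\le\frac1{1-\gamma}\Big(\frac{LD}{\sqrt T}+\eta+\frac{44\kappa^5(1+|x|)^3}R\Big).
\]
We choose first $R$, and then $1/\eta$ and $T$, polynomially large so that $\E a(z_0)\le\epsilon(1-\gamma)$.

If this is done at every visited state, the actual trajectory satisfies
\[
\E\big[c(z_t)+\gamma V^*(x_{t+1})\,\big|\,x_t\big]\le V^*(x_t)+\epsilon(1-\gamma).
\]
We iterate this inequality and use $V^*\ge0$. Every partial sum of the expected discounted cost is at most $V^*(x_0)+\epsilon$, and monotone convergence completes the proof.
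\end{proof}

\section{Conclusion}\label{sec:concl}
Efficient learning with linear features on the LQR does not depend on linear policies, on the PL inequality, or on the closure of the quadratics under the Bellman operator. With a simulator, convexity of the problem and realizability of the optimal value function are sufficient. The algorithm differs from the usual AC method in its critic, which is trained on the moves that an actor makes when it may change the state at the critic's prices.

Two questions remain open here. The first is the optimal dependence on $\epsilon$ and $1-\gamma$. The second concerns nonlinear critics. Theorem~\ref{thm:key} holds for every slope field, so an efficient online method with sublinear cumulative loss $\sum_s\ell_s$ for a class of value functions gives an efficient control algorithm for that class. It would be interesting to know which classes of neural networks admit such a method.

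\end{document}
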